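# The complexity of mixed-integer separable convex resource allocation with nested bound constraints

Claude

*Autonomous unpublished manuscript*

Separable convex resource allocation with nested bound constraints is solvable in nearly linear time when its $n$ activities are all integer or all continuous. We study the mixed model, in which some activities receive whole lots and the others receive single units. For data with $n^{o(1)}$ bits, we give an exact algorithm that takes $n^{2+o(1)}$ time when costs are given by value oracles, and $n^{1+o(1)}$ time when they are piecewise linear with $O(n)$ integer breakpoints. Continuous activities with Lipschitz costs are handled up to a prescribed additive error. We prove that every value-oracle algorithm, even a randomized one, needs $\Omega(n^2)$ evaluations, so the exponent 2 is optimal. For laminar constraints, the model is polynomially solvable when the number of disjoint constraint sets containing both kinds of activity is bounded, and is NP-hard in general. Over a matroid base polytope, three continuous variables already force exponentially many rank queries.

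*Key words:* resource allocation; mixed-integer convex optimization; divide and conquer; proximity; oracle complexity

## 1. Introduction

A resource is often traded in two granularities. A plant may buy full truckloads from one supplier and any quantity from another. A storage operator may combine block contracts with spot purchases. In both cases, storage limits bound the cumulative amount received from all sources.

Write $[n]=\{1,\dots,n\}$. Given a set $I\subseteq[n]$ of *coarse* activities and a lot size $Q$ encoded in binary, we consider

$$
\begin{aligned}
\min\quad&\sum_{i=1}^n f_i(x_i)&&&&\text{(1a)}\\
\text{s.t.}\quad&\sum_{i=1}^n x_i=B,&&&&\text{(1b)}\\
&a_i\le\sum_{k=1}^i x_k\le b_i,&&i\in[n-1],&&\text{(1c)}\\
&0\le x_i\le d_i,&&i\in[n],&&\text{(1d)}\\
&x_i\in Q\mathbb Z\ \ (i\in I),\qquad x_i\in\mathbb Z\ \ (i\notin I),&&&&\text{(1e)}
\end{aligned}
$$

where each $f_i$ is convex. Activities outside $I$ are *fine*. We call this model MRAP-NC. Its *continuous variant* lets the fine activities take real values.

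For $Q=1$, model (1) is the problem DRAP-NC of Vidal et al. (2019) and Wu et al. (2021). The continuous variant is then their model with integrality imposed on an arbitrary subset of the variables. We use DRAP for the problem with $Q=1$ and without (1c).

The algorithms in those papers rely on convexity properties that the mixed model lacks. Its optimal cost need not be convex in the amount of resource, and the feasible amounts need not form an interval. Our results determine how much this matters.

1. **An exact algorithm** (Theorem 1). For every integer $h\ge1$, MRAP-NC reduces to one DRAP-NC and $O(n^{1+1/h}(C\log 2Q)^{h+1})$ DRAP subproblems on consecutive fine activities, where $C$ is an absolute constant. For data with $n^{o(1)}$ bits, this gives $n^{2+o(1)}$ time with value oracles and almost linear time for two explicit classes of costs. Corollary 2 treats the continuous variant.
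2. **A matching lower bound** (Theorem 2). Both variants require $\Omega(n^2)$ function evaluations, even with $B=O(n^3)$. On data of that size DRAP-NC needs only $O(n\log^2n)$.
3. **The limits of tractability** (Theorems 3 and 4). Suppose a laminar constraint family has at most $k\ge1$ disjoint sets that contain both kinds of activity. Then the model is solvable in $n^{O(k)}(\log B)^{O(1)}$ time. The exponent cannot be made $o(k)$ under the Exponential Time Hypothesis (ETH), and the model is NP-hard for unbounded $k$. Over matroids given by rank oracles, the threshold lies between two and three continuous variables.

Section 2 discusses earlier work. Section 3 describes the algorithm, Section 4 proves it correct, and Section 5 gives the upper and lower complexity bounds. Section 6 treats other constraints, and Section 7 concludes.

## 2. Literature review

The classical theory treats integer and continuous allocation separately (Ibaraki and Katoh 1988). DRAP is solvable in $O(n\log(2+B/n))$ time (Frederickson and Johnson 1982, Hochbaum 1994). Vidal et al. (2019) solve DRAP-NC in $O(n\log n\log B)$ time, using the monotone dependence of solutions on boundary values. Wu et al. (2021) instead split at a most violated bound, which is slower in the worst case but faster in their experiments. Schoot Uiterkamp et al. (2021) give an $O(n\log n)$ algorithm for the continuous quadratic case. Schoot Uiterkamp et al. (2022) study costs that are scaled and shifted copies of one function, a class we also use.

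Hochbaum and Shanthikumar (1990) showed that separable convex minimization over a totally unimodular system is polynomial in the integer case, and to any prescribed accuracy in the continuous case. Mixed problems can be harder. Brand et al. (2021) demonstrate this for matrices of small treedepth. Kawase et al. (2024) prove NP-hardness over the Minkowski sum of a discrete and a continuous base polyhedron.

The closest positive results concern differences of variables. Conforti et al. (2009) give extended formulations for mixed-integer difference constraints, whose size depends on the number of fractional parts that can occur. Takamatsu et al. (2004) give optimality criteria for hybrid discrete and continuous convex functions.

We know of no published algorithm designed for (1), but polynomial solvability can be derived from these ideas. In the coordinates of Section 3.1, minimizing over the fine variables leaves an L-convex function (Murota 2003). That route needs general submodular minimization, with a DRAP-NC solved for each function value. Our contribution for nested constraints is the running time and the matching lower bound.

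Three of our tools are standard. The uncrossing argument is due to Topkis (1978). Bisecting between noncrossing optimal paths goes back at least to Fuchs et al. (1977). Proximity proofs by exchange are used by Hochbaum and Shanthikumar (1990). We add a proximity bound independent of $n$, a contraction of the region between two optimal paths, and a recursion that reverses direction at each level.

## 3. A divide-and-conquer algorithm

We use the following conventions.

1. All bounds are integers in $[0,B]$, with $n,B\ge2$ and $1\le Q\le B$. For $i\in I$, we round $d_i$ down to a multiple of $Q$. We set $a_0=b_0=0$ and $a_n=b_n=B$.
2. Each $f_i$ is finite and convex on $[0,d_i]$. Oracle calls and arithmetic operations take unit time. For $i\in I$, we replace $f_i$ by its linear interpolation between multiples of $Q$. The *relaxation* is the DRAP-NC in which coarse activities may take any integer value.
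3. We add dummy activities with upper bound zero, so that each *period* $i\in[n]$ has one coarse and one fine activity.
4. We move (1d) into the objective. Let $\sigma$ be the largest absolute cost of a unit increment within the variable bounds; by convexity it occurs at an end of some range. Put $\Gamma=1+\sigma\sum_i d_i$. Extend every cost to $\mathbb Z$ with slope $-\Gamma$ below its range and slope $\Gamma$ above it.

The extended costs are convex. One unit of violation of (1d) costs more than any possible saving. Hence an optimal solution satisfies (1d) whenever that is possible, both in (1) and in the relaxation.

Let $F_{j,k}(t)$ be the least cost of giving $t$ units to the fine activities of periods $j+1,\dots,k$, ignoring (1c). To compute it, solve a DRAP for the feasible total nearest to $t$ and add $\Gamma$ times the distance to that total. A *step* is an arithmetic operation, an oracle call, or one evaluation of some $F_{j,k}$.

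### 3.1. Ladders and the main algorithm

Let $c_i$ be the amount given to fine activities in the first $i$ periods, and let $p_i$ be *minus* the number of lots given in those periods. The $i$th prefix sum is $y_i=c_i-Qp_i$.

**Definition 1.** A *ladder* has nodes $0,\dots,m$. Node $i$ has a nonempty set $D_i\subseteq\mathbb Z^2$ of *states* $(p,c)$, defined by possibly infinite lower and upper bounds on $p$, $c$ and $c-Qp$. A *path* chooses one state at each node. Link $i$ joins nodes $i-1$ and $i$ and costs
$$g_i(p_i-p_{i-1})+F_i(c_i-c_{i-1}),$$
where $g_i$ and $F_i$ are finite convex functions on $\mathbb Z$. The ladder is *narrow* if, within each $D_i$, $p$ varies by at most 4 and $c$ varies by at most $4Q$.

MRAP-NC asks for a cheapest path in the ladder with $D_i=\{a_i\le c-Qp\le b_i\}$. Adding $(1,Q)$ to every state leaves the allocation unchanged, so paths may be shifted freely.

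For any ladder we write
$$F_{j,k}(t)=\min\Big\{\sum_{i=j+1}^kF_i(t_i):\ \sum_{i=j+1}^k t_i=t,\ t_i\in\mathbb Z\Big\}.$$
Every ladder below is obtained from the original by taking consecutive nodes, tightening bounds, reversing the order, or *merging* links $j+1,\dots,k$ into one link with $g=0$ and $F=F_{j,k}$. Each link therefore represents a range of periods, and evaluating any $F_{j,k}$ still takes one step.

Let $x^*$ be optimal for the relaxation, with prefix sums $y^*$. Let $P(j,k)$ be the ladder on the original nodes $j,\dots,k$ with the added conditions $y_j=y_j^*$ and $y_k=y_k^*$.

**Algorithm 1.** An algorithm for MRAP-NC

```
1: Solve the relaxation to obtain y*; stop if it is infeasible.
2: Output ALLOCATE(0,n), or "infeasible" if that allocation violates (1d).
3: function ALLOCATE(j,k)
4:   if k = j+1, return an optimum found by binary search on the number of lots
5:   l ← ⌊(j+k)/2⌋
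6:   shift ALLOCATE(j,l) and ALLOCATE(l,k) to have state (0, y*_l) at node l,
       and join them into a path Z
7:   restrict P(j,k) to paths between Z − (2,2Q) and Z + (2,2Q)
8:   return a cheapest path of this narrow ladder
```

**Theorem 1.** *Algorithm 1 solves MRAP-NC exactly or detects infeasibility. There is an absolute constant $C$ such that, for every integer $h\ge1$, it can be implemented with $O(n\log n\log B)$ arithmetic operations and oracle calls, plus*
$$O\big(n^{1+1/h}(C\log 2Q)^{h+1}\big)$$
*steps.*

The proof occupies Sections 4 and 5. We first explain line 8.

### 3.2. Line 8 of Algorithm 1

The first node has at most five states. We try each of them, so consider a narrow ladder with $|D_0|=1$.

For $s\in D_k$, let $V_k(s)$ be the least cost of a path from node 0 to $s$. Let $X(s)$ be the componentwise least path of that cost, which exists by Lemma 1.

The set $D_i(p)=\{c:(p,c)\in D_i\}$ is an interval. A state $(p,c)$ is *tight* if $c$ is an endpoint of this interval, and *slack* otherwise. Its *type* is $(p,0)$ if $c$ is the lower endpoint, $(p,1)$ if it is slack, and $(p,2)$ otherwise. A node has at most 15 types, which we order lexicographically. The *pattern* of a path is its sequence of types.

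A *piece* of $D_k$ is a maximal set of states $s$ whose paths $X(s)$ have the same pattern. Lemma 4 shows that a piece is a segment with fixed $p$, on which
$$V_k(p,c)=\kappa+F_{i,k}(c-c_i).\tag{2}$$
Here $\kappa$ is a constant, $i$ is the last tight node of the pattern, and $c_i$ is its second coordinate. If $i=k$, the piece is a single state and $F_{k,k}(0)=0$. The *profile* at $k$ is the sorted list of pieces with their data $(\kappa,i,c_i)$.

Algorithm 2 also accepts a *terminal cost* $H$ on $D_m$. It is given as a sorted list of segments with fixed $p$, on each of which $H$ is convex and can be evaluated in $O(1)$ steps. A profile is one example. Line 8 uses $H=0$. The integer $r\ge2$ is a parameter that stays fixed during the recursion.

For $j<k$ and $s\in D_k$, the *block problem* $(j,k,s)$ is the reversed ladder on nodes $k,k-1,\dots,j$, with initial state $s$ and terminal cost $V_j$.

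**Algorithm 2.** SOLVE, for a narrow ladder with terminal cost $H$

```
1: if m > 1 then
2:   split the links into min(m,r) blocks of at most ⌈m/r⌉ links each
3:   for each block (j,k), from first to last: EXTEND(j,k)
4: s ← the lexicographically smallest minimizer of V_m + H
5: if m = 1, return the path ending in s
6: for each block (j,k), from last to first:
7:   SOLVE the block problem (j,k,s); s ← the resulting state at node j
8: return the concatenated path
```

In line 4 we overlay the two lists of segments and use binary search on each common segment. For $m=1$, the function $V_1(p,\cdot)$ is the link cost and is already convex.

EXTEND computes the profile at $k$ from the profile at $j$ by bisection. Solving the full block problem at every bisection point would be too slow, so we contract it first.

Suppose $s^-\le s\le s^+$, and let $X^\pm=X(s^\pm)$. A node is *settled* if $X^-$ and $X^+$ have the same type there. The *contracted problem* is obtained from $(j,k,s)$ as follows.

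- Restrict every node to the states between $X^-$ and $X^+$.
- *Mark* $j$, $k$ and all unsettled nodes between them. The remaining nodes form runs of settled nodes.
- *Keep* the marked nodes. From each run, also keep its first node, its last node, its first tight node and its last tight node, when these exist.
- Merge the links between consecutive kept nodes that are not adjacent.

If $u$ interior nodes are unsettled, the contracted problem has at most $5(u+1)$ links. Within EXTEND, types always refer to the ladder on which EXTEND was called. A recursive call to SOLVE treats its input as a new ladder.

**Algorithm 3.** EXTEND$(j,k)$

```
1: for each p with D_k(p) nonempty:
2:   SOLVE (j,k,(p,c)) for the two endpoints c = c⁻, c⁺ of D_k(p)
3:   BISECT(c⁻, c⁺)
4: function BISECT(c⁻, c⁺)
5:   if X(p,c⁻) and X(p,c⁺) have the same pattern, return
6:   if c⁺ = c⁻ + 1, record a boundary between two pieces and return
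7:   c ← ⌊(c⁻ + c⁺)/2⌋
8:   SOLVE the contracted problem for (p,c⁻) ≤ (p,c) ≤ (p,c⁺)
9:   BISECT(c⁻, c); BISECT(c, c⁺)
```

The two calls in line 9 receive their boundary paths only on the nodes kept in line 8. We show below that this information suffices.

## 4. Proof of correctness

Write $\wedge$ and $\vee$ for the componentwise minimum and maximum. A *prescription* $\beta$ fixes the states at a given set of nodes.

**Lemma 1.** *If $X$ and $X'$ are optimal for prescriptions $\beta\le\beta'$ on the same nodes, then $X\wedge X'$ is optimal for $\beta$ and $X\vee X'$ is optimal for $\beta'$. Consequently:*

*(a) If $X^-\le X^+$ are optimal for $\beta^-$ and $\beta^+$, and $X$ is optimal for some $\beta$ with $\beta^-\le\beta\le\beta^+$, then $(X\vee X^-)\wedge X^+$ is optimal for $\beta$.*

*(b) In a finite ladder, each prescription has a least optimal path, and this path is nondecreasing in the prescription.*

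*Proof.* Each $D_i$ is closed under $\wedge$ and $\vee$. Indeed, if $p\le p'$ and $c\ge c'$, then $c'-Qp$ and $c-Qp'$ both lie between $c'-Qp'$ and $c-Qp$.

A convex function of a difference of two coordinates is submodular. Hence
$$\operatorname{cost}(X\wedge X')+\operatorname{cost}(X\vee X')\le\operatorname{cost}(X)+\operatorname{cost}(X').$$
The paths on the left satisfy $\beta$ and $\beta'$, so both are optimal. Applying this twice gives (a). Taking $\beta=\beta'$ gives the existence of least optimal paths, and applying it to two such paths gives monotonicity. □

### 4.1. The reduction to narrow ladders

**Lemma 2.** *For $j<l<k$, the ladder $P(j,k)$ has an optimal path with $|y_l-y_l^*|<2Q$.*

*Proof.* Choose an optimal allocation $x$ that minimizes $|y_l-y_l^*|$. Suppose $y_l-y_l^*\ge2Q$; the other sign is symmetric.

List the activities in period order, and let $e$ be the running sum of $x-x^*$. It vanishes at both ends. Write $\Delta_t(z)=f_t(z+1)-f_t(z)$.

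For each level $\theta\in\{Q+1,\dots,2Q\}$, let $t(\theta)$ be the last activity before node $l$ at which $e$ rises from below $\theta$ to at least $\theta$. Then $x_t-x_t^*$ is at least the number of levels with $t(\theta)=t$, for each such activity $t$. Remove $Q$ units as follows.

- If some $t(\theta)$ is coarse, remove one lot from one such activity.
- Otherwise, remove one unit from $t(\theta)$ for every $\theta$.

Each unit removed from $t$ saves at least $\Delta_t(x_t^*)$. In the second case this is convexity. In the first case, $f_t$ is linear on $[x_t-Q,x_t]$ with slope $\Delta_t(x_t-1)\ge\Delta_t(x_t^*)$.

Likewise, let $t'(\theta)$ be the first activity after node $l$ at which $e$ falls below $\theta$. Add one lot to a coarse $t'(\theta)$ if there is one, and otherwise add one unit for every $\theta$. Each unit added to $t'$ costs at most $\Delta_{t'}(x_{t'}^*-1)$.

Prefix sums decrease by at most $Q$, and only where $e>Q$. They remain between those of $x^*$ and $x$, so the new allocation is feasible.

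For any $t$ and $t'$ used above, $e$ is positive between them. Moving one unit from $t'$ to $t$ in $x^*$ is therefore feasible for the relaxation. Optimality of $x^*$ gives
$$\Delta_t(x_t^*)\ge\Delta_{t'}(x_{t'}^*-1).$$
Thus the new allocation is also optimal. Its value of $y_l$ is smaller by $Q$, a contradiction. □

**Proposition 1.** *If line 8 is carried out exactly, then ALLOCATE$(j,k)$ returns an optimal path of $P(j,k)$.*

*Proof.* For one period, the cost is convex in the number of lots. All slopes are at most $\Gamma$ in absolute value, so some optimum keeps the coarse activity within its bounds. Binary search finds one in $O(\log B)$ operations.

Otherwise, take the optimal path of Lemma 2 and shift it to have state $(0,y_l)$ at node $l$. By induction, the paths $Z\pm(2,2Q)$ are optimal among paths with state $(\pm2,\,y_l^*\pm2Q)$ at $l$. The state $(0,y_l)$ lies between these two states. By Lemma 1(a), some optimal path of $P(j,k)$ lies between $Z-(2,2Q)$ and $Z+(2,2Q)$. □

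### 4.2. Profiles and contraction

In a nonconvex problem, deleting a slack constraint can change the optimum. The next lemma gives a situation where deletion is safe.

**Lemma 3.** *Let $X^-\le X^+$ be paths on nodes $j,\dots,k$, each optimal for its own end states. Suppose they have the same $p$-coordinates and are both slack at every interior node. Then, for all $c_j\in[c_j^-,c_j^+]$ and $c_k\in[c_k^-,c_k^+]$,*
$$\min\Big\{\sum_{i=j+1}^kF_i(c_i-c_{i-1}):\ c_i^-\le c_i\le c_i^+\text{ for }j<i<k\Big\}=F_{j,k}(c_k-c_j).$$

*Proof.* Moving one fine unit between two links changes each interior $c_i$ by at most one. Such a move keeps $X^\pm$ feasible, so it cannot improve them. This is the usual exchange criterion for optimality in a DRAP. Hence $c^-$ and $c^+$ are optimal for their end values even without interior constraints.

Now take an unconstrained optimum for the end values $c_j,c_k$. Lemma 1(a), applied without interior constraints and with $p$ fixed, moves it between $c^-$ and $c^+$ at no cost. □

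**Lemma 4.** *In a narrow ladder with $|D_0|=1$, node $k$ has at most $5(14k+1)$ pieces. Each is a segment with fixed $p$ on which (2) holds.*

*Proof.* Fix $p$ and increase $c$. By Lemma 1(b), the type of $X(p,c)$ at each node is nondecreasing, so it changes at most 14 times. This gives the count and shows that pieces are segments.

Node 0 is tight, so each pattern has a last tight node $i$. All paths of the piece share their state at $i$, their cost up to $i$, and their $p$-coordinates. They also lie between the paths of the two endpoints of the piece. Lemma 3, applied to those two paths on nodes $i,\dots,k$, gives (2). □

Since $F_{i,k}$ is convex, $V_k$ is convex on each piece.

**Lemma 5.** *The block problem $(j,k,s)$ and its contracted problem each have a least optimal path, namely the restriction of $X(s)$. The optimal value of the contracted problem differs from $V_k(s)$ by a constant independent of $s\in[s^-,s^+]$.*

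*Proof.* The optimal paths of the block problem are the restrictions of optimal paths to $s$, and $X(s)$ is the least of these. By Lemma 1(b), it lies between $X^-$ and $X^+$. The restriction of states therefore preserves it.

Consider consecutive kept nodes that are not adjacent. They belong to one run, so all $p$-coordinates between them are fixed. There are two cases.

- Both nodes are tight. Their states are fixed, so the best cost between them and the cost of the merged link are both constants.
- All nodes between them are slack. By Lemma 3, the best cost between them equals the cost of the merged link plus a constant.

Thus contraction minimizes out the discarded nodes exactly, up to a constant. □

**Proposition 2.** *SOLVE returns $X(s)$ for the lexicographically smallest minimizer $s$ of $V_m+H$. In particular, it returns the least optimal path whenever one exists.*

*Proof.* We use induction on $m$; the case $m=1$ is immediate. By Lemma 5, every recursive call returns the required restriction of a least path. It remains to check that EXTEND computes the profile from the information it stores.

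*The nodes kept by a child call of BISECT are kept by its parent.* A node settled for the parent is settled for the child, with the same type. So the child's marked nodes are marked for the parent, and their neighbors are kept by the parent. The first tight node of a child run is either marked for the parent or is the first tight node of a parent run. The same holds for last tight nodes.

*Patterns can be compared.* Discarded nodes are settled, and the remaining nodes of the block are inspected directly. A prefix of a least optimal path is a least optimal path to its own end state. Hence two patterns agree on nodes $0,\dots,j$ exactly when their states at $j$ lie in the same piece.

*The data in (2) are available.* The constant in Lemma 5 is found by evaluating the contracted cost of $X^-$, whose true cost is already known. This gives $V_k$ at every evaluated state. The last tight node among $j+1,\dots,k$ is either marked or is the last tight node of its run, so it is kept. If there is no such node, we copy $(i,c_i)$ from the piece containing the state at $j$.

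Finally, equal patterns at the ends of an interval imply a constant pattern throughout it. BISECT therefore finds every boundary between pieces and evaluates a state of every piece. □

Propositions 1 and 2 prove the correctness statement of Theorem 1.

## 5. Time complexity of Algorithm 1

Put $L=\lceil\log_2 4Q\rceil$.

**Proposition 3.** *There is an absolute constant $C$ with the following property. For $h\ge0$, on a narrow ladder with $m\le r^h$ links and a terminal cost with $\mu$ segments, SOLVE takes at most*
$$CL\mu+\min(m,r)\,m\,(CL)^{h+1}$$
*steps.*

*Proof.* For $m=1$ the work is $O(L\mu)$, which covers $h=0$. Let $m>1$ and $\rho=\min(m,r)$. Index the immediate recursive calls by $v$, and let call $v$ have $m_v$ links and $\mu_v$ terminal segments.

Fix a block $(j,k)$, a value of $p$, and one of the $O(L)$ levels of the bisection. The intervals at this level overlap only at endpoints. Monotonicity gives three facts.

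1. Each node is unsettled in at most 14 of the intervals.
2. At most $14m$ intervals reach line 8, since each contains a change of type at some node.
3. Their ranges for $c_j$ overlap only at endpoints. The profile at $j$ has $O(m)$ pieces, so the restricted terminal costs have $O(m)$ segments in total.

Each block also makes $O(1)$ calls on its full block problem. Summing over all blocks, there are $O(\rho mL)$ calls, and $\sum_v\mu_v=O(\rho mL)$.

A contracted problem with no unsettled interior node has at most five links. By fact 1, all the other calls have $O(mL)$ links in total. Therefore
$$\sum_v\min(m_v,r)\,m_v\le25\cdot O(\rho mL)+\rho\cdot O(mL)=O(\rho mL).$$

Each contracted problem is built by scanning its parent's lists. Together with line 4 of SOLVE, the nonrecursive work is thus $O(L\mu+\rho mL)$.

Every $m_v$ is at most $\lceil m/r\rceil\le r^{h-1}$. By induction, the recursive calls cost
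$$CL\cdot O(\rho mL)+(CL)^h\cdot O(\rho mL).$$
The hidden constants do not depend on $C$, and $h\ge1$. A sufficiently large $C$ completes the induction. □

*Proof of the time bound in Theorem 1.* The relaxation takes $O(n\log n\log B)$ operations (Vidal et al. 2019). The one-period problems take $O(n\log B)$.

For a ladder with $m$ links in line 8, choose $r=\lceil m^{1/h}\rceil$. Proposition 3 gives $O(m^{1+1/h}(CL)^{h+1})$ steps. Over the levels of ALLOCATE, these bounds form a geometric sum of order $hn^{1+1/h}(CL)^{h+1}$. Increasing $C$ absorbs the factor $h$. □

Taking $h=1$ gives polynomial time for data of any length. Larger $h$ gives the following bounds.

**Corollary 1.** *Suppose all integers in the input have $n^{o(1)}$ bits. MRAP-NC can be solved exactly in the following times, with arbitrary convex coarse costs given by value oracles.*

*(a) $n^{2+o(1)}$, if the fine costs are given by value oracles.*

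*(b) $N^{1+o(1)}$, if the fine costs are explicit piecewise linear functions with integer breakpoints and at most $N\ge n$ linear segments in total.*

*(c) $n^{1+o(1)}$, if each fine cost is $w_i\varphi((x-v_i)/w_i)$ for integers $w_i>0$ and $v_i$, where $\varphi$ is a common convex function, given by an oracle and linear between consecutive integers.*

*Proof.* Let $h$ tend to infinity slowly enough that $(C\log 2Q)^{h+1}=n^{o(1)}$. The algorithm then takes $n^{1+o(1)}$ steps. It remains to bound the time for evaluating $F_{j,k}(t)$.

(a) One DRAP takes $O(n\log B)$ time (Frederickson and Johnson 1982).

(b) We need the sum of the $t$ cheapest unit increments in a range of activities. Build a balanced tree on the linear segments in order of slope. At each tree node, store its segments in activity order, with prefix sums of lengths and costs. One descent answers the query in $O(\log^2N)$ time.

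(c) For an integer $\tau$, let $x_i(\tau)$ be the point of $[0,d_i]$ nearest to $v_i+w_i\tau$. All units added between $\tau$ and $\tau+1$ cost $\varphi(\tau+1)-\varphi(\tau)$. It therefore suffices to search for $\tau$ and to compute range sums of $x_i(\tau)$ and $f_i(x_i(\tau))$. Two thresholds divide the values of $\tau$ into three regimes for each activity. In each regime its contributions are linear combinations of $1$, $\tau$ and $\varphi(\tau)$. A range tree gives the sums in $O(\log^2n)$ time. □

**Corollary 2.** *Consider the continuous variant with input integers of $n^{o(1)}$ bits. In case (b), it is solvable exactly in the same time.*

*Suppose instead that the fine costs are $\Lambda$-Lipschitz and $\log(2+\Lambda/\varepsilon)=n^{o(1)}$. Then a feasible solution within $\varepsilon$ of the optimal cost can be found in $n^{2+o(1)}$ time. The time is $n^{1+o(1)}$ for costs of the form in (c), where $\varphi$ may now be any convex function that is $\Lambda$-Lipschitz on an interval with integer endpoints containing all its arguments.*

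*Proof.* In case (b), fixing the coarse variables leaves a totally unimodular linear program with integer data. Hence some optimum is integral.

For the other cases, round each prefix sum of an optimum down to a multiple of $1/K$, where $K$ is a positive integer. This preserves all bounds and all coarse values. It changes each fine variable by less than $1/K$, and the cost by at most $n\Lambda/K$. We may therefore multiply the data by $K=\lceil n\Lambda/\varepsilon\rceil$ and apply Corollary 1(a).

For the last statement, also interpolate $\varphi(\cdot/K)$ between integers. This raises $f_i$ by at most $w_i\Lambda/K$. Take $K=\lceil\Lambda(n+\sum_iw_i)/\varepsilon\rceil$ and apply Corollary 1(c). □

The last case includes the quadratic costs $(x-v_i)^2/w_i$.

### 5.1. A matching lower bound

The following construction shows how far the mixed model is from being convex.

**Lemma 6.** *Let $0\le t_0<\dots<t_K<Q$ be integers, and let $\gamma_0,\dots,\gamma_K$ be arbitrary costs. By appending $2K$ coarse activities with linear costs and nested bounds, one can restrict a prefix sum $y$ to $\{t_0,\dots,t_K\}$. The appended activities consume $KQ$ units and cost $\gamma_s-\gamma_0$ when $y=t_s$. This also holds if $y$ is real.*

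*Proof.* Require $t_0\le y\le t_K$. For $s=1,\dots,K$, append two activities that receive $u_s,u_s'\in\{0,1\}$ lots. After the first, require the prefix sum to lie in $(s-1)Q+[t_s,\,t_{s-1}+Q]$. After the second, require it to lie in $sQ+[t_0,t_K]$.

Since $t_K-t_0<Q$, the second condition inductively forces $u_s+u_s'=1$. The first then says that either $u_s=0$ and $y\ge t_s$, or $u_s=1$ and $y\le t_{s-1}$. Thus the feasible values of $y$ are exactly the $t_s$, and $u_s'=1$ exactly when $y\ge t_s$. Charge $(\gamma_s-\gamma_{s-1})u_s'$. □

**Theorem 2.** *Every randomized value-oracle algorithm that solves MRAP-NC with probability at least $2/3$ makes $\Omega(n^2)$ oracle calls in the worst case. This holds with $B=O(n^3)$, holds if an additive error below $1/16$ is allowed, and holds for the continuous variant.*

*Proof.* Begin with $N$ fine activities, each with range $[0,N]$ and cost $x^2$. Apply Lemma 6 with $Q=N^2+1$, $t_s=Ns$ and $\gamma_s=-Ns^2$ for $s=0,\dots,N$. End with a fine activity of range $[0,Q]$ and cost zero, and put $B=(N+1)Q$. There are $3N+1$ activities.

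Every feasible solution selects an $s$ with $\sum_{i\le N}x_i=Ns$, and its cost is
$$\sum_{i\le N}x_i^2-Ns^2=\sum_{i\le N}(x_i-s)^2.$$

For $(i,s)\in[N]^2$, define a perturbed instance by subtracting
$$\big(\tfrac14-(x-s)^2\big)^2$$
from $f_i(x)$ on $|x-s|<1/2$. The subtracted function and its derivative vanish at the ends of this interval, and its second derivative is at most 2. Hence the perturbed cost is convex.

Giving $s$ units to each of the first $N$ activities now costs $-1/16$. A solution selecting $s'\ne s$ has nonnegative cost, because it benefits from the perturbation only if $(x_i-s')^2\ge1/4$. Any solution with error below $1/16$ therefore selects $s$.

Choose $(i,s)$ uniformly, and consider a deterministic algorithm making at most $q$ calls. Follow its execution on the unperturbed answers. Each call detects at most one of the $N^2$ perturbations. If none is detected, the algorithm selects one fixed value of $s$. Its success probability is thus at most $q/N^2+1/N$. Averaging gives the same bound for randomized algorithms. □

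## 6. Beyond nested constraints

Replace (1b) and (1c) by bounds $a_S\le x(S)\le b_S$ for the sets $S$ of a laminar family. The family contains $[n]$, with $a_{[n]}=b_{[n]}=B$. A set is *mixed* if it contains both a coarse and a fine activity, and *pure* otherwise.

**Theorem 3.** *Consider the laminar model with at most $k\ge1$ pairwise disjoint mixed sets.*

*(a) With value oracles, it is solvable exactly in $n^{O(k)}(\log B)^{O(1)}$ time.*

*(b) Under ETH, feasibility cannot be decided in $(n\log B)^{o(k)}$ time.*

*(c) For unbounded $k$ it is NP-hard, even if the proper constraint sets are disjoint pairs, the costs are convex quadratic, and all bounds are multiples of $Q$.*

*Parts (b) and (c) also hold for the continuous variant.*

*Proof of (a).* Laminar problems with one granularity are polynomially solvable (Hochbaum and Shanthikumar 1990). Their optimal cost is convex in the total amount, because infimal convolution and restriction to an interval preserve discrete convexity.

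*Shortening the ranges.* Let $x^*$ solve the relaxation, and let $x$ be a mixed optimum nearest to it in the $\ell_1$ norm. Match the surpluses and deficits of $x-x^*$ within the sets, from the smallest sets upward. Each match exhausts one activity. This writes $x-x^*$ as a sum of fewer than $n$ transfers between pairs of activities, with no cancellation on any activity or set.

Suppose one transfer has size at least $Q$, and let $z$ be $Q$ units of it. Then $x-z$ is feasible, and $x^*+z$ is feasible for the relaxation. Writing $f$ for the total cost, convexity gives
$$f(x-z)+f(x^*+z)\le f(x)+f(x^*).$$
So $x-z$ is a nearer optimum, a contradiction. Hence $|x(S)-x^*(S)|<nQ$, and we may tighten the bounds so that $b_S-a_S\le2nQ$ for all $S$.

*Lists of coarse assignments.* The mixed sets form a tree with at most $k$ leaves, which splits into at most $2k-1$ unbranched chains. We process these chains from the bottom. For the top set $S$ of each, we build a list of assignments to its coarse activities. For every feasible value of $x(S)$, the list will contain an assignment that is optimal for the subproblem on $S$.

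Choose one listed assignment for each mixed child of the bottom set of the chain. Each such child now acts as a single fine activity with a convex cost. Each pure set attached to the chain acts as a single fine or coarse activity. The resulting problem is nested, and its costs can be evaluated in polynomial time.

Let $[y^-,y^+]$ be the interval of totals for which its relaxation is feasible. For any total $y$ in this interval, Algorithm 1 finds an optimal path for the extended costs. Shift that path to end in $(0,y)$, and let $X^-$ be the path for $y^-$. By Lemma 1(a), the path for $y^+$ can be moved between $X^-$ and $X^-+(2n,2nQ)$.

Now bisect $[y^-,y^+]$, moving each new path between its two neighbors by Lemma 1(a). Stop when the two totals are adjacent or their paths have the same $p$-coordinates. In the latter case those coordinates are optimal throughout the interval.

The $p$-vectors found form a chain in a box of side $2n$ and dimension at most $n+1$. There are therefore $O(n^2)$ of them, found with $O(n^2\log(nQ))$ calls. Each fixes the totals of the pure coarse sets, which we complete optimally. We discard infeasible assignments and list the rest.

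Repeating this for every choice at the children gives a list of size $O(n^2)$ times the product of their list sizes. The root list has size $n^{O(k)}$. One pure problem for each entry gives the optimum.

*Proof of (b).* Under ETH, one cannot decide in $K^{o(k)}$ time whether a target is a sum of one number from each of $k$ lists of $K$ numbers with $O(k\log K)$ bits. This is the form of $k$-SUM produced by the reduction of Pătraşcu and Williams (2010).

Make the numbers nonnegative and take $Q$ larger than all of them. For each list, create a fine activity and restrict it to that list by Lemma 6. These constructions give $k$ disjoint chains. Let $B$ be the target plus the fixed amount consumed by the coarse activities. The instance is feasible exactly when the target is attained.

*Proof of (c).* Take a Subset Sum instance with target $W$ and numbers $0<w_j\le W$ for $j\in[N]$. Put $Q=W$, $\delta_j=W-w_j$ and $B=(N-1)Q$. Pair $j$ has a coarse variable $u_j\in\{0,Q\}$ and a fine variable $v_j\in[0,Q]$. It has the constraint $u_j+v_j\le Q$ and the cost
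$$(v_j-\delta_j)^2-\delta_j^2u_j/Q.$$
This cost is nonnegative on feasible points, and it vanishes exactly at $(Q,0)$ and $(0,Q-w_j)$. Total cost zero is therefore attainable exactly when some subset of the $w_j$ sums to $W$. □

For general submodular constraints, even a constant number of continuous variables causes difficulty. The next proof uses the matroids with which Seymour (1981) showed that binary matroids cannot be recognized by polynomially many oracle calls.

**Theorem 4.** *Consider minimizing a separable convex function over the base polytope of an $n$-element matroid given by a rank oracle, with some variables continuous and the others binary.*

*(a) With at most two continuous variables, the problem reduces to a minimum-weight basis, a weighted matroid intersection and a univariate convex minimization.*

*(b) With three continuous variables and quadratic costs, estimating the optimal value with additive error below $1/18$ requires $\Omega(2^{n/2})$ rank queries, even for randomized algorithms with success probability $2/3$.*

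*Proof.* (a) The best integral point is a minimum-weight basis. A feasible nonintegral point has two fractional variables, say $x_1+x_2=1$. It is a convex combination of two bases $J\cup\{1\}$ and $J\cup\{2\}$, and every such combination is feasible. The split can thus be optimized independently of $J$. The best $J$ is a minimum-weight common independent set of prescribed size in the two contractions, which weighted matroid intersection finds (Edmonds 1979).

(b) For $r\ge3$, let $M$ be the binary matroid on the $2r+1$ vectors $\mathbf 1$, $e_i$ and $e_i+\mathbf 1$ in $\mathrm{GF}(2)^r$. A *transversal* contains one vector from each pair $\{e_i,e_i+\mathbf 1\}$. Its parity is the parity of the number of vectors of the second kind.

Any $r-1$ members of a transversal form a basis together with $\mathbf 1$. An even transversal sums to $\mathbf 1$ and is a basis. An odd transversal $T$ sums to zero and is both a circuit and a hyperplane. Declaring $T$ to be a basis gives a matroid $M_T$ whose rank function differs from that of $M$ only at $T$ (Oxley 2011, Section 1.5).

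Make the three elements of $A=\{\mathbf 1,e_1,e_1+\mathbf 1\}$ continuous, and minimize $\sum_{a\in A}(x_a-1/3)^2$. In $M_T$, the set $T\setminus A$ extends to a basis by each element of $A$. The average of these three bases has cost zero.

In $M$, the sum $x(A)$ is an integer. If it differs from 1, the cost is at least $1/3$. If it equals 1, the point is a combination of bases $J\cup\{a\}$ with $a\in A$ and a common set $J$. The vectors of $A$ sum to zero, so the binary hyperplane spanned by $J$ contains one of them. That coordinate is zero, and the cost is at least $1/9$.

An algorithm must therefore distinguish $M$ from $M_T$ for a uniformly random choice among $2^{r-1}$ sets $T$. Each query tests only one choice. □

## 7. Conclusions and future work

Combining two granularities raises the value-oracle complexity of nested resource allocation from nearly linear to $n^{2+o(1)}$, for data with $n^{o(1)}$ bits. The increase comes from evaluating the simple allocation subproblems. When these can be answered from a data structure, the same algorithm runs in almost linear time. For laminar constraints, the number of disjoint mixed sets governs tractability.

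We have not removed the factor $n^{o(1)}$, and we do not know whether a polylogarithmic factor suffices. The algorithm has not been implemented, so we make no claim about its practical speed. The complexity of nested constraints with three or more mutually divisible lot sizes, encoded in binary, is also left open.
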